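\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\iT}{^{-\mathrm T}}
\newcommand{\uB}{\underline B}
\newcommand{\hB}{\widehat B}
\newcommand{\tG}{\widetilde G}
\newcommand{\tH}{\widetilde H}
\newcommand{\tW}{\widetilde W}
\newcommand{\ran}{\mathcal R}
\DeclareMathOperator{\vol}{vol}

\title{A Purified Joint Bidiagonalization Method for Large GSVD Computations: Uniform Bounds, and Convergence with Exact Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
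Small errors can drive the joint bidiagonalization (JBD) process of a regular matrix pair $\{A,L\}$ towards the trivial parts of the generalized singular value decomposition (GSVD). The quantity $\|\uB_k^{-1}\|\|\hB_k^{-1}\|$ formed from the projected matrices then becomes large, and the JBD and refined JBD methods can fail. Fang and Jia asked for a purification that keeps this quantity uniformly bounded. We give one that needs no information on the null spaces or the spectrum. It applies the two trivial values as implicit shifts whenever one of two scalar monitors exceeds a threshold. We analyze it in a model of the fully reorthogonalized process, with a purified starting vector and without breakdown, in which every step commits arbitrary errors of size $\tau$. For any restarting shifts and polynomially small $\tau$, the quantity stays below $(1+o(1))/(c_{\min}s_{\min})$, where $c_{\min}$ and $s_{\min}$ are the smallest nontrivial cosine and sine of the pair. This constant is optimal. A purifying shift next to the wanted values works against convergence, and we show that every fixed purification period fails on some pair. With our timing and exact shifts, the algorithm converges globally and linearly to the $l$ smallest nontrivial components, down to a prescribed accuracy. Here we assume that these components are simple and present in the starting vector, that at least $l+2$ Ritz vectors are retained, and that the threshold and $1/\tau$ exceed bounds that are polynomial when the number of retained vectors is fixed. The fraction of the convergence exponent lost to purification tends to zero as the threshold grows.
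\end{abstract}

\section{Introduction}\label{sec:1}

Consider $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$ such that $(A\T,L\T)\T$ has full column rank. The nontrivial components of the GSVD \cite{PS} of $\{A,L\}$ satisfy
\[
Ax_i=c_ip_i^A,\qquad Lx_i=s_ip_i^L,\qquad s_iA\T p_i^A=c_iL\T p_i^L,\qquad c_i^2+s_i^2=1,
\]
with unit vectors $p_i^A,p_i^L$. We label them in \emph{increasing} order, $0<c_1\le\dots\le c_q<1$. The remaining, trivial, parts of the GSVD belong to the null spaces of $A$, $L$, $A\T$ and $L\T$, and to the values $\{c,s\}=\{0,1\}$ and $\{1,0\}$. We want the $l$ smallest nontrivial components. The largest ones are obtained by exchanging $A$ and $L$.

The JBD process of Zha \cite{Zha}, in the form of Kilmer, Hansen and Espa\~nol \cite{KHE}, projects the pair onto a $(k+1)\times k$ lower bidiagonal matrix $B_k$ and a $k\times k$ upper bidiagonal matrix $\hB_k$. Each step solves one large least squares problem. Jia and Li \cite{JL} study the effect of rounding errors, and Li \cite{Li} that of inexact solves. Alvarruiz, Campos and Roman \cite{ACR} give a thick-restart version. Fang and Jia develop implicitly restarted algorithms with exact shifts (IRJBD) \cite{FJ1} and with refined shifts (IRRJBD) \cite{FJ2}.

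The reliability of the last two algorithms depends on $\|\uB_k^{-1}\|\|\hB_k^{-1}\|$, where $\uB_k$ consists of the first $k$ rows of $B_k$. In the presence of trivial parts, this quantity reaches $10^8$ to $10^{11}$ in the experiments of \cite{FJ2}, and those runs fail. The concluding section of \cite{FJ2} poses the problem of finding an effective and efficient purification that keeps it uniformly bounded. Explicit deflation is not a general answer, because the null spaces are unknown and may have very large dimension.

Purification is well known for the shift-and-invert Lanczos and Arnoldi methods with a singular mass matrix. Nour-Omid, Parlett, Ericsson and Jensen \cite{NPEJ} observe that null space components obey the scalar Lanczos recurrence; see also Stewart \cite{St09}. Meerbergen and Spence \cite{MS} and Meerbergen \cite{Me} remove them by implicit restarts with a zero shift. Zero shifts for bidiagonalization appear in \cite{BGV}. We borrow both the recurrence and the shift. There is, however, an essential difference. After shift-and-invert, zero is far from the wanted eigenvalues, and a zero shift favors them. Here zero is \emph{next to} the wanted values. A zero shift favors every unwanted nontrivial component over the wanted ones, by a factor of up to $(c_q/c_1)^2$, and it must be repeated because errors keep reintroducing the null space. The monotonicity behind the convergence proofs for exact shifts \cite{Ai,So} is lost.

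We make three contributions. The first and third are proved in the error model of Definition~\ref{def:step}, which assumes full reorthogonalization and no breakdown, and allows arbitrary errors of size $\tau$ in every step. The starting vector is purified to the same accuracy.

\emph{First}, we solve the problem of Fang and Jia in this model. With a threshold $M$ for two scalar monitors, and for arbitrary restarting shifts, exact and refined ones included, Theorem~\ref{thm:bound} gives
\[
\|\uB_k^{-1}\|\,\|\hB_k^{-1}\|\le\frac1{(1-\eta)\,c_1s_q}
\]
during $N$ steps, provided that $\eta=10^4N^3M\tau/\min\{c_1,s_q\}^6\le1/2$. The constant $1/(c_1s_q)$ is attained in exact arithmetic. One purification costs one least squares solve.

\emph{Second}, we show that the timing cannot be periodic. Purifying the starting vector alone permits exponential growth of $\|\uB_k^{-1}\|$. For any fixed period, there is a pair on which periodic purification makes the subspace exponentially close to orthogonal to the wanted vector for arbitrarily many steps (Theorem~\ref{thm:fixed}).

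\emph{Third}, we prove that our timing preserves convergence with exact shifts. Suppose that the wanted values are simple and present in the starting vector, and that at least $l+2$ Ritz vectors are retained. Let $M$ and $1/\tau$ exceed the bounds of Theorem~\ref{thm:conv}, which are polynomial in the problem parameters for a fixed number of retained vectors. Until a prescribed accuracy is reached, the deviation of the wanted vectors from the subspace is then at most a constant times
\[
\prod_\mu\Big(\frac{\mu-a}{\mu-c_l^2}\Big)^{1-\vartheta}.
\]
Here $\mu$ runs over the nonzero shifts, $a=c_{l+1}^2$ up to the error level, and $\vartheta\to0$ as $M$ grows. Without purification and errors the corresponding exponent is $1$. Charging each purification its worst-case loss would require a number of digits proportional to the reciprocal of the relative gap. We need only logarithmically many, because of a smoothing property of exact shifts (Lemma~\ref{lem:smooth}).

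Section~\ref{sec:2} reviews the JBD process and states the model. Section~\ref{sec:3} treats fixed schedules. Section~\ref{sec:4} presents the purified process and the uniform bound, Section~\ref{sec:5} proves convergence, and Section~\ref{sec:6} concludes.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\ran(\cdot)$ for the range and $\mathcal N(\cdot)$ for the null space. We put $\vol X=\det(X\T X)^{1/2}$. The first $j$ columns of $U$ and $V$ are $U_j$ and $V_j$.

\section{A review of the JBD process and the error model}\label{sec:2}

Let $P$ be the orthogonal projector onto the range of $(A\T,L\T)\T$. A product with $P$ is one least squares solve. Put
\[
J=(I_m,0_{m,p}),\quad G=JP,\quad H=GG\T,\quad W=G\T G,\quad \lambda_i=c_i^2,\quad \gamma=\min\{c_1^2,s_q^2\}\le\tfrac12 .
\]
By the CS decomposition, $G$ has the singular values $c_i$, with left vectors $p_i=p_i^A$ and right vectors $x_i'=(A\T,L\T)\T x_i$. All other eigenvalues of $H$ and $W$ are $0$ or $1$. For $z\in\{0,1\}$, let $\Pi_z$ and $\Pi_z'$ be the orthogonal projectors onto $\mathcal N(H-zI)$ and $\mathcal N(W-zI)$, and let $\Pi=I-\Pi_0-\Pi_1$. Thus $\ran(\Pi_0)=\mathcal N(A\T)$ and $\ran(\Pi_1)=A\mathcal N(L)$.

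A \emph{state} of length $k\ge0$ consists of column orthonormal matrices $U\in\mathbb R^{m\times(k+1)}$ and $V\in\mathbb R^{(m+p)\times k}$ and a $(k+1)\times k$ lower bidiagonal matrix $B$ with positive diagonal $\alpha_1,\dots,\alpha_k$ and positive subdiagonal $\beta_2,\dots,\beta_{k+1}$. These are $U_{k+1}$, $V_k'$ and $B_k$ in \cite{FJ2}. The state is \emph{exact} for a matrix $\tG$ if
\begin{equation}\label{eq:exact}
\tG V=UB,\qquad \tG\T U_k=V\uB\T .
\end{equation}
The factor $\hB$ does not enter the recurrences for $U,V,B$. Up to column signs, we take it to be the triangular QR factor of the last $p$ rows of $V$. Our bounds hold equally for the bidiagonal Cholesky factor of $I-B\T B$, which is the same matrix in exact arithmetic.

Write $\tH=\tG\tG\T$, $\tW=\tG\T\tG$, $T=B\uB\T$ and $T(t)=T-t(I_k,0)\T$. The matrix $T$ is tridiagonal with subdiagonal entries $\alpha_j\beta_{j+1}$. Let $\pi(t)\in\mathbb R^{k+1}$ be the vector with first entry $1$ and $\pi(t)\T T(t)=0$. Its entries are the Lanczos polynomials. By \eqref{eq:exact} and the Cauchy--Binet formula,
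\begin{equation}\label{eq:lanczos}
(\tH-tI)U_k=UT(t),\qquad U\T\tilde p=(u_1\T\tilde p)\,\pi(\tilde\lambda),\qquad
\vol T(t)=\|\pi(t)\|\prod_{j\le k}\alpha_j\beta_{j+1},
\end{equation}
where $(\tilde\lambda,\tilde p)$ is any eigenpair of $\tH$.

An \emph{extension} is one JBD iteration with full reorthogonalization and errors $f,f'$:
\begin{equation}\label{eq:ext}
\alpha_{k+1}v_{k+1}=(I-VV\T)(G\T u_{k+1}+f),\qquad
\beta_{k+2}u_{k+2}=(I-UU\T)(Jv_{k+1}+f').
\end{equation}
It increases the length by one. The second formula uses $J$ rather than $G$, so it is sensitive to a drift of $V$ out of $\ran(P)$.

A \emph{shift} $\mu\in[0,1]$, called $\{\sqrt\mu,\sqrt{1-\mu}\}$ in \cite{FJ1,FJ2}, decreases the length by one. Let $T(\mu)=ZR$ be the thin QR factorization, $Z'$ the leading $k\times(k-1)$ block of $Z$, and $Z''$ the orthonormal QR factor of $\uB\T Z'$. The new state is $U^+=UZ$, $V^+=VZ''$, $B^+=Z\T BZ''$. As usual \cite{BGV,So}, it is the bidiagonalization of the same $\tG$ started from $(\tH-\mu I)u_1$. In particular, shifts commute, $U^+_{k-1}=U_kZ'$, and
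\begin{equation}\label{eq:shift}
\ran(V_j^+)=(\tW-\mu I)\ran(V_j)\ \ (j<k),\qquad
Z\T\pi(t)=(t-\mu)R\iT\underline\pi(t)=\frac{t-\mu}{r_{11}}\,\pi^+(t),
\end{equation}
where $\underline\pi$ consists of the first $k$ entries of $\pi$.

An \emph{exact shift} is $\mu=\|B\|^2$. It discards the largest Ritz value and keeps the others, so a restart of IRJBD is a sequence of exact shifts. If $B\T By=\mu y$ with $y\ne0$, then $(By)\T T(\mu)=0$, so $\ran(Z)$ is the orthogonal complement of $By$. Since $\pi(0)\T B=0$,
\begin{equation}\label{eq:keep}
\pi(0)\in\ran(Z)\quad\text{for an exact shift.}
\end{equation}
This is the known fact that these shifts retain the LSQR residual \cite{BR}.

\begin{definition}\label{def:step}
A \emph{step} with error level $\tau$ consists of an extension with $\|f\|,\|f'\|\le\tau$, then zero or more shifts, and then a \emph{final perturbation}. The latter replaces the state by any state of the same length whose three matrices each differ from the old ones by at most $\tau$ in the Frobenius norm. We assume that no extension breaks down, and that the process starts at length $0$ from a unit vector $u_1$ with $\|(I-\Pi)u_1\|\le\tau$.
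\end{definition}

The errors may be chosen adversarially, and $f$ need not lie in $\ran(P)$. The error of an iterative solve is of the order of its tolerance times the condition number of the stacked matrix \cite[Theorem~3.1]{Li}. The final perturbation stands for the rounding errors of restarting. The model identifies a numerically orthonormal basis with a nearby orthonormal one, and we do not derive it from a particular floating-point code. The condition on $u_1$ costs one solve: $JP(0,b\T)\T$ lies in $\ran(\Pi)$ for every $b\in\mathbb R^p$, and $\tau$ is taken to include the relative error of this vector.

\section{The failure of fixed purification schedules}\label{sec:3}

The shift $z\in\{0,1\}$ annihilates $\Pi_zU$ in exact arithmetic. The question is when to apply it.

\begin{theorem}\label{thm:fixed}
Suppose that the steps are free of errors and breakdown.

{\rm(i)} Let $L$ have full column rank, let all $\lambda_i$ lie in $[1/4,1/2]$, and let $\|\Pi_0u_1\|=\tau>0$. If the first $j$ steps use only exact shifts, then $\|\uB^{-1}\|\ge3^j\tau$ after the next extension.

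{\rm(ii)} For all integers $\kappa\ge1$ and $n\ge3$, there are a pair with $q=n$, $\lambda_1=(12\kappa)^{-2}$ and $\lambda_2>4\lambda_1$, and a starting vector with all $p_i\T u_1=n^{-1/2}$, with the following property. If every $\kappa$ consecutive steps contain a shift $0$, then, whatever the other shifts are, $\|V\T x_1'\|\le6\cdot2^{-j/\kappa}$ at the end of each step $j\le n-2$.
\end{theorem}

\begin{proof}
(i) Put $h=\Pi_0u_1/\tau$, and let $u$ be the shortest vector of $\ran(U)$ with $h\T u=1$. Then $\|u\|^2=1+\|\Pi u\|^2$, and initially $\|\Pi u\|\le1/\tau$. By \eqref{eq:lanczos}, $u$ is a multiple of $U\pi(0)$, so exact shifts retain it. After an extension, $(I-\frac83H)u$ is a competitor, so $\|\Pi u\|$ decreases by a factor of at least $3$. After extension $j+1$, \eqref{eq:exact} therefore gives $\sigma_{\min}(\uB)\le\|G\T u\|/\|u\|\le3^{-j}/\tau$, with $u$ taken from the end of step $j$.

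(ii) Take $A=\operatorname{diag}(c_i)$ with a zero row appended, and $L=\operatorname{diag}(s_i)$. Let $\lambda_2,\dots,\lambda_n$ be the Chebyshev nodes of $\mathcal I=[4\lambda_1,1]$. Every $v\in\ran(V)$ equals $\psi(W)G\T u_1$, with the original $u_1$ and a polynomial $\psi$ of degree less than $j$ that has a zero of order at least $j/\kappa-1$ at the origin. The discrete orthogonality of Chebyshev polynomials gives $\max_{\mathcal I}\psi^2\le2\sum_{i\ge2}\psi(\lambda_i)^2$. Since $c_1\le c_i$,
\[
|v\T x_1'|/\|v\|\le\sqrt2\,|\psi(\lambda_1)|/\max_{\mathcal I}|\psi| .
\]
The decreasing affine map of $\mathcal I$ onto $[-1,1]$ takes the circle $|t|=4\lambda_1$ to within $32\lambda_1$ of the point $1$. By Bernstein's growth inequality, $|\psi|\le e^{8j\sqrt{\lambda_1}}\max_{\mathcal I}|\psi|\le2^{j/\kappa}\max_{\mathcal I}|\psi|$ on this circle. The Schwarz lemma gains a factor $4^{1-j/\kappa}$ at $t=\lambda_1$, which proves the claim.
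\end{proof}

Part (ii) is an instance of Lorentz's phenomenon for incomplete polynomials \cite{Lo}. It rules out, in particular, adding a zero shift to every restart.

\section{The purified JBD process}\label{sec:4}

We attach to the state two \emph{monitors} $w_z\in\mathbb R^{k+1}$, $z\in\{0,1\}$. Each $w_z$ is a multiple of $\pi(z)$ and is transformed like an additional row of $U$. We write $\omega_z=\|w_z\|$, and regard the monitors as evaluated exactly from the stored $B$.

\begin{algorithm}[The purified JBD process]\label{alg:P}
Choose $M\ge1$ and set $w_0=w_1=(1)$. Each step is as follows.
\begin{enumerate}
\item Extend the state. Append to each $w_z$ the entry that keeps it a multiple of $\pi(z)$.
\item If $\omega_z>M$ for some $z$, \emph{select} such a $z$. If both qualify, select one that was not selected in the previous step.
\item Apply any shifts, or none, subject only to including the selected $z$ if there is one. At each shift replace both $w_z$ by $Z\T w_z$.
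\item After the final perturbation, replace each $w_z$ by a multiple of the new $\pi(z)$ with norm $\max\{1,\omega_z\}$.
\end{enumerate}
\end{algorithm}

The monitors use only the small matrix $B$. Step 3 allows the unrestarted process and the restarts of both IRJBD and IRRJBD. We first show that it suffices to keep $U$ nearly free of trivial components.

\begin{lemma}\label{lem:spec}
Let $\eta\le1/2$ and $6\varepsilon\le\eta\gamma$. Suppose that a state of positive length is exact for $G+E$ with $\|E\|\le\varepsilon$, and that $\|(I-\Pi)U_k\|\le\eta\sqrt\gamma/4$. Then the eigenvalues $\theta_1\le\dots\le\theta_k$ of $\uB\,\uB\T$ satisfy
\begin{equation}\label{eq:theta}
(1-\eta)\lambda_i\le\theta_i\le1-(1-\eta)s_q^2 .
\end{equation}
Consequently $\|\uB^{-1}\|^2\le2/\gamma$ and $\sigma_{\min}(T(z))\ge\gamma/2$ for $z=0,1$. Moreover $1-\|B\|^2\ge(1-\eta)s_q^2$. If $\|(I-P)V\|\le\varepsilon$, then also $\sigma_{\min}(\hB)^2\ge(1-\eta)s_q^2$.
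\end{lemma}

\begin{proof}
We have $\|\tH-H\|,\|\tW-W\|\le3\varepsilon\le\eta\gamma/2$ and $\uB\,\uB\T=U_k\T\tH U_k$. Every $i$-dimensional subspace of $\ran(U_k)$ contains a unit vector $u$ orthogonal to $p_1,\dots,p_{i-1}$, and for it $u\T Hu\ge\lambda_i\|\Pi u\|^2\ge(1-\eta/2)\lambda_i$. Likewise $u\T(I-H)u\ge(1-\eta/2)s_q^2$ for every unit $u\in\ran(U_k)$. This proves \eqref{eq:theta}, using only the second relation in \eqref{eq:exact}. The first $k$ rows of $T(z)$ form $\uB\,\uB\T-zI$, which gives the bound on $\sigma_{\min}(T(z))$.

Since $V=(G+E)\T U_k\uB\iT$ and $\Pi_1'G\T=G\T\Pi_1$, we have $\|\Pi_1'V\|\le(\eta\sqrt\gamma/4+\varepsilon)\sqrt{2/\gamma}\le\eta$. Hence $1-\|GVy\|^2\ge(1-\eta/2)s_q^2$ for unit $y$. Now $\|By\|^2\le\|GVy\|^2+3\varepsilon$. If $\|(I-P)V\|\le\varepsilon$, the same bound holds for $\|JVy\|^2$, and $\sigma_{\min}(\hB)^2=1-\|JV\|^2$.
\end{proof}

\begin{theorem}\label{thm:bound}
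Run $N$ steps of Algorithm~\ref{alg:P} in the model of Definition~\ref{def:step}, with arbitrary shifts. Put
\begin{equation}\label{eq:eta}
\varepsilon=24N^2\tau/\sqrt\gamma,\qquad \eta=10^4N^3M\tau/\gamma^3,
\end{equation}
and suppose that $\eta\le1/2$. Then the following hold.
\begin{enumerate}
\item[\rm(i)] Every state is exact for some $G+E$ with $\|E\|\le\varepsilon$. One $E$ serves all states of a step up to its final perturbation.
\item[\rm(ii)] At the end of every step, $\omega_z\le2M/\gamma$ and $\|(I-\Pi)U\|\le\eta\sqrt\gamma/4$.
\item[\rm(iii)] Every state of positive length satisfies the conclusions of Lemma~\ref{lem:spec}. In particular,
\begin{equation}\label{eq:main}
\|\uB^{-1}\|\,\|\hB^{-1}\|\le\frac1{(1-\eta)\,c_1s_q}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=(I-P)V\uB\T$. We prove by induction that at the end of step $j$
\begin{equation}\label{eq:ind}
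\|D\|_F\le5j\tau,\qquad \|E\|_F\le\frac{j\varepsilon}N,\qquad
\frac{\|\Pi_zU\|}{\omega_z}\le\frac{13(j+1)\varepsilon}\gamma,\qquad \omega_z\le\frac{2M}\gamma,
\end{equation}
and that $\omega_z\le M$ unless step $j$ selected $1-z$. This is true for $j=0$. The last two inequalities give $\|(I-\Pi)U\|\le104N\varepsilon M/\gamma^2\le\eta\sqrt\gamma/4$. So Lemma~\ref{lem:spec} applies, and
\begin{equation}\label{eq:drift}
\|(I-P)V\|\le\|D\|\,\|\uB^{-1}\|\le5N\tau\sqrt{2/\gamma}\le\varepsilon .
\end{equation}
Now let $j<N$, and write $u=u_{k+1}$ and $v=v_{k+1}$.

\emph{The backward error.} We absorb the new errors into $E$, in the spirit of \cite{St02}. First overwrite the block $u\T E(I-VV\T)$ by $f\T(I-VV\T)$. This preserves \eqref{eq:exact}, increases $\|E\|_F$ by at most $\tau$, and gives
\[
(G+E)\T u=\beta_{k+1}v_k+\alpha_{k+1}v=G\T u+VV\T E\T u+(I-VV\T)f ,
\]
where $v_0=0$. Applying $I-P$ gives the new column of $D$. Since $(I-P)G\T=0$, its norm is at most $\|(I-P)V\|\varepsilon+\tau$. This is at most $2\tau$, because $5N\varepsilon\sqrt{2/\gamma}\le1$. The second relation in \eqref{eq:exact} now holds at length $k+1$, with the old $U$ in the role of $U_k$. Hence \eqref{eq:theta} and \eqref{eq:drift} hold for the extended $\uB$ and $V$.

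Next overwrite the block $(I-UU\T)Ev$ by $(I-UU\T)(f'+J(I-P)v)$. This preserves the previous relations and gives $(G+E)v=\alpha_{k+1}u+\beta_{k+2}u_{k+2}$. The extended state is thus exact. Shifts keep $E$, and replace $D=(I-P)\tG\T U_k$ by $DZ'$.

Let the final perturbation take $(U,V,B)$ to $(U^*,V^*,B^*)$. It changes $D$ by at most $3\tau$. There is an orthogonal $O_U$ with $O_UU=U^*$ and $\|O_U-I\|_F\le5\tau$: take the direct rotation between the two ranges, which is within $2\tau$ of $I$, followed by an orthogonal map of $\ran(U^*)$. Define $O_V$ likewise. The new state is exact for $O_U(\tG+U(B^*-B)V\T)O_V\T$, which is within $21\tau$ of $\tG$ in the Frobenius norm. In total, $\|D\|_F$ has grown by at most $5\tau$, and $\|E\|_F$ by at most $23\tau+5N\tau\sqrt{2/\gamma}\le\varepsilon/N$.

\emph{The trivial components.} Let $U^e$, $w_z^e$ and $T$ belong to the extended state. By \eqref{eq:lanczos}, $\Pi_zU^eT(z)=\Pi_z(\tH-H)U$ has norm at most $3\varepsilon$. The range of $T(z)$ is the orthogonal complement of $w_z^e$, and $\sigma_{\min}(T(z))\ge\gamma/2$. Therefore
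\[
\Pi_zU^e=h\,(w_z^e)\T+F,\qquad\|F\|\le6\varepsilon/\gamma,
\]
for some vector $h$. Deleting the last column and using $\omega_z\ge1$ gives $\|h\|\le\|\Pi_zU\|/\omega_z+6\varepsilon/\gamma$. A shift multiplies $U^e$ and $(w_z^e)\T$ by the same $Z$, so the representation persists with the same $h$ and no larger $\|F\|$. At the end of the step the monitor has norm at least $1$. Thus $\|\Pi_zU\|/\omega_z$ has grown by at most $12\varepsilon/\gamma+\tau\le13\varepsilon/\gamma$.

\emph{The monitors.} Shifts do not increase $\omega_z$, and by \eqref{eq:shift} the shift $z$ annihilates $w_z$. So $\omega_z\le M$ at the end of the step unless $1-z$ was selected. Suppose it was. Then $\omega_z\le M$ before the extension. Otherwise the previous step would have selected $1-z$, and this one would have selected $z$, since extensions do not decrease $\omega_z$. As shifts commute, we may apply $1-z$ first. By \eqref{eq:shift}, the extension and this shift together take $w_z$ to $\pm R\iT w_z$, where $\|R^{-1}\|\le2/\gamma$. Hence $\omega_z\le2M/\gamma$.

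This completes the induction and proves (i) and (ii). For a state inside a step, $\ran(U_k)$ is contained in the range of the $U$ with which the step began, and \eqref{eq:drift} holds. Lemma~\ref{lem:spec} gives (iii).
\end{proof}

\begin{remark}
The constant in \eqref{eq:main} is optimal. Suppose that the $c_i$ are distinct and that $u_1\in\ran(\Pi)$ has a component along every $p_i$. The exact process then terminates at $k=q$, where $\uB$ and $\hB$ have the singular values $c_i$ and $s_i$.
\end{remark}

\begin{remark}
For a unit vector $y$ and $\hat c=\|By\|$, the stopping criterion of \cite{FJ2} evaluates
\[
\big(\|(B\T B-\hat c^2I)y\|^2+\alpha_{k+1}^2\beta_{k+1}^2(e_k\T y)^2\big)^{1/2}
\]
and divides it by $\hat c\sqrt{1-\hat c^2}$. By (i), the displayed number is within $3\varepsilon$ of $\|(W-\hat c^2I)Vy\|$. By (iii), the divisor is at least $(1-\eta)c_1s_q$. So the criterion is reliable for Ritz and refined Ritz vectors alike, and no Ritz value can approach a trivial value.
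\end{remark}

\begin{remark}\label{rem:freq}
The columns of $T(z)$ have norm at most $2$. Hence an extension multiplies $\omega_z$ by at most $2/(\alpha_{k+1}\beta_{k+2})$. If these products $\alpha_{k+1}\beta_{k+2}$ are at least $b$, and $M>1$, then each $z$ is selected in at most a fraction $\log(2/b)/\log M$ of the steps.
\end{remark}

\section{Convergence of the purified IRJBD algorithm}\label{sec:5}

\subsection{The algorithm and the main result}

Choose integers with $l+2\le k_{\min}<k_{\max}$. The default in \cite{FJ2} is $k_{\min}=l+3$.

\begin{algorithm}[Purified IRJBD]\label{alg:IR}
Run Algorithm~\ref{alg:P} with the following shifts.
\begin{enumerate}
\item If $0$ is selected, apply exact shifts while the length exceeds $k_{\min}+1$, and then the shift $0$.
\item If $1$ is selected, apply the shift $1$.
\item If neither is selected and the length is $k_{\max}$, apply exact shifts until the length is $k_{\min}$. We call this a \emph{full restart}.
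\end{enumerate}
\end{algorithm}

We assume that $q>l$ and that
\begin{equation}\label{eq:ass}
\Delta=\min\{\gamma,\lambda_2-\lambda_1,\dots,\lambda_{l+1}-\lambda_l\}>0,\qquad
\xi=\min_{i\le l}|p_i\T u_1|>0 .
\end{equation}
Put $\Xi=\xi^{-1}\Delta^{-k_{\min}}$ and $d_i=\sin\angle(x_i',\ran(V))$. Let $d^{(j)}$ be the value of $\max_{i\le l}d_i$ after the $j$th extension. In exact arithmetic, $d_i$ is the deviation that the analysis of Ritz and refined Ritz vectors in \cite{FJ2} assumes to tend to zero.

\begin{theorem}\label{thm:conv}
There is an absolute constant $C$ such that the following holds with $K=\Xi^C$. Run Algorithm~\ref{alg:IR} in the model of Definition~\ref{def:step}, under \eqref{eq:ass}. Let $0<\zeta<1$, $\Lambda=\log(K/\zeta)$ and $g=\log M-\Lambda$, and suppose that
\begin{equation}\label{eq:hyp}
g\ge2\big(1+\log(1/\lambda_1)\big),\qquad KN^4M\tau\le1 .
\end{equation}
With $\varepsilon$ from \eqref{eq:eta}, put
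\[
\vartheta=\frac{1+\log(1/\lambda_1)}g,\qquad a=\lambda_{l+1}-4\varepsilon,\qquad\delta=1-\frac{\lambda_l}a .
\]
Let $j\le N$ and $d^{(1)},\dots,d^{(j)}>\zeta$. Let $\mathcal S$ be the list of nonzero shifts in the first $j-1$ steps, and $n_z$ the number of these steps that select $z$. Then
\begin{equation}\label{eq:rate}
d^{(j)}\le K\prod_{\mu\in\mathcal S}\Big(\frac{\mu-a}{\mu-\lambda_l}\Big)^{1-\vartheta},\qquad
n_0\le\frac{\Lambda}{(1-\vartheta)\,\delta g},\qquad n_1\le\frac{j\Lambda}{\log M}.
\end{equation}
Moreover, if $N>k_{\max}+8\Lambda/(\lambda_{l+1}-\lambda_l)$, then $d^{(j)}\le\zeta$ for some $j\le N$.
\end{theorem}

The smallest admissible threshold is $M=e^2K/(\lambda_1^2\zeta)$. With it, the error level required by \eqref{eq:hyp} is linear in $\zeta$, up to the logarithms in $N$. The constant $K$ does not depend on $k_{\max}$ or on the dimensions of the null spaces.

In the proofs, $x\lesssim y$ means $x\le\Xi^cy$ with an absolute constant $c$. Since $\Xi\ge2^{k_{\min}}$, this absorbs absolute constants and powers of $l$. The exponent $C$ is fixed last. By \eqref{eq:hyp}, we may therefore assume that Theorem~\ref{thm:bound} applies, and that $N^2M\varepsilon$ times any of the finitely many implied constants is at most $1$.

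For a state that is exact for $\tG$, and $i\le l$, let $\tilde\lambda_i$ be the eigenvalue of $\tH$ and $\tW$ near $\lambda_i$. Let $\tilde p_i$ and $\tilde x_i$ be the corresponding unit eigenvectors. By the Weyl and Davis--Kahan theorems, these differ from $\lambda_i,p_i,x_i'$ by $\lesssim\varepsilon$.

\subsection{A smoothing property of exact shifts}

Let $X=(x_1',\dots,x_l')$. If $X\T V_l$ is nonsingular, define
\[
Y=(y_1,\dots,y_l)=V_l(X\T V_l)^{-1},\qquad r_i=(W-\lambda_iI)y_i .
\]
Since $y_i-x_i'$ is orthogonal to $x_i'$,
\begin{equation}\label{eq:dev}
d_i\le\|y_i-x_i'\|\le\|r_i\|/\Delta .
\end{equation}
Define $\widetilde X,\widetilde Y,\tilde y_i,\tilde r_i$ in the same way from $\tG$. If either $Y$ or $\widetilde Y$ has norm $\lesssim1$, then both exist, and the quantities with and without tildes differ by $\lesssim\varepsilon$. By \eqref{eq:shift}, a shift $\mu$ at length greater than $l$ acts by
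\begin{equation}\label{eq:rich}
\tilde y_i^+=\frac{\tW-\mu I}{\tilde\lambda_i-\mu}\,\tilde y_i,\qquad
\tilde r_i^+=\frac{\tW-\mu I}{\tilde\lambda_i-\mu}\,\tilde r_i .
\end{equation}

A zero shift can thus multiply $\|r_i\|$ by nearly $1/\lambda_i$. This happens only if $r_i$ is dominated by large eigenvalues, and the next lemma shows that preceding exact shifts prevent it. The idea resembles the smoothing property of Richardson iteration in multigrid theory \cite{Ha}. An exact shift need not dominate the spectrum of $W$, but it dominates the part of the spectrum that $r_i$ sees. For $\sigma\ge0$ put $F_\sigma(t)=1+\sigma(t-a)$.

\begin{lemma}\label{lem:smooth}
For a state of length $k\ge l+1$ with $\widetilde X\T V_l$ nonsingular, $\|\tilde r_i\|\le\|F_\sigma(\tW)\tilde r_i\|$. If $k\ge l+3$ and $\mu\ge\|B\|^2$, then $\mu>a$, and for $0\le\sigma'\le\sigma+1/(\mu-a)$,
\begin{equation}\label{eq:smooth}
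\|F_{\sigma'}(\tW)(\mu I-\tW)\tilde r_i\|\le(\mu-a)\,\|F_\sigma(\tW)\tilde r_i\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal V=\ran(V)\cap\ran(\widetilde X)^\perp$. Since $\Pi_0'G\T=0$, we have $\|\Pi_0'V\|=\|\Pi_0'E\T U_k\uB\iT\|\lesssim\varepsilon$. For a unit $v\in\mathcal V$ we also have $\|X\T v\|\lesssim\varepsilon$. Thus $\|\Pi_0'v\|^2+\|X\T v\|^2\le\varepsilon$, and
\[
v\T\tW v\ge\lambda_{l+1}(1-\varepsilon)-3\varepsilon\ge a .
\]
As $V\T\tW V=B\T B$, the compression $S$ of $\tW$ to $\mathcal V$ has its spectrum in $[a,\|B\|^2]$. The vector $\tilde r_i$ lies in $\ran(V_{l+1})$ and is orthogonal to $\widetilde X$. So it lies in $\mathcal V$, and the first assertion follows.

By interlacing, the $(l+1)$st smallest eigenvalue of $B\T B$ is at least $a$. The eigenvalues of this unreduced tridiagonal matrix are simple, so $\mu>a$. For $k\ge l+3$, the vectors $\tW\tilde r_i$ and $\tW^2\tilde r_i$ also lie in $\mathcal V$. We may therefore replace $\tW$ by $S$ on both sides of \eqref{eq:smooth}. With $h=1/(\mu-a)$ and $x=t-a\in[0,1/h]$, the claim follows from
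\[
0\le(1+\sigma'x)(1-hx)\le1+\sigma x-h(\sigma+h)x^2\le1+\sigma x .\qedhere
\]
\end{proof}

By Theorem~\ref{thm:bound}(iii), the lemma covers the shift $1$ as well as exact shifts.

\subsection{The spacing of purifications}

We next show that, before convergence, the monitor calls for a zero shift only after enough smoothing. For $z\in\{0,1\}$ put
\[
\rho_{i,z}=\|\pi(\lambda_i)\|/\|\pi(z)\|=\vol T(\lambda_i)/\vol T(z).
\]

\begin{lemma}\label{lem:vol}
The following hold for every state and every $i\le l$.
\begin{enumerate}
\item[\rm(i)] If $u\in\ran(U_k)$ is a unit vector, then $d_i\lesssim\|(H-\lambda_iI)u\|+\varepsilon$.
\item[\rm(ii)] If $1\le k\le k_{\min}+1$, then $d_i\lesssim\rho_{i,z}+\varepsilon$.
\item[\rm(iii)] If $z=0$ or $k\le k_{\min}+1$, then $\rho_{i,z}\lesssim1$, and changes of size $O(\varepsilon)$ in $\lambda_i$ and $B$ change $\rho_{i,z}$ by $\lesssim N\varepsilon$.
\end{enumerate}
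\end{lemma}

\begin{proof}
(i) For a suitable sign of $u$, $\|u-p_i\|\le\sqrt2\|(H-\lambda_iI)u\|/\Delta$. The vector $\tG\T u\in\ran(V)$ is within $\|u-p_i\|+\varepsilon$ of $c_ix_i'$.

(ii) Every two-dimensional subspace of $\ran(U_k)$ contains a unit vector orthogonal to $p_i$. By \eqref{eq:lanczos}, all singular values of $T(\lambda_i)$ except the smallest are therefore at least $\Delta-3\varepsilon\ge\Delta/2$. Since $\vol T(z)\le2^k$, the smallest is $\lesssim\rho_{i,z}$. Now apply (i).

(iii) The number $\rho_{i,z}$ is the product of the $k$ min--max values of the quotient $\|T(\lambda_i)y\|/\|T(z)y\|$. Each is at most $4/\gamma$. We claim that at most $k_{\min}+1$ of them exceed $1$. Only the case $z=0$ needs proof. There
\[
\|T(\lambda_i)y\|^2=\|Ty\|^2-\lambda_i\,y\T(2\uB\,\uB\T-\lambda_iI)y ,
\]
and by \eqref{eq:theta} the matrix in parentheses has fewer than $l$ negative eigenvalues. This proves the claim, and so $\rho_{i,z}\lesssim1$. The stated changes alter the quotient, and hence each of the $k\le N$ factors, by $O(\varepsilon/\gamma^2)$. As $N\varepsilon/\gamma^2\le1$, the product changes by $\lesssim N\varepsilon$.
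\end{proof}

\begin{lemma}\label{lem:space}
Let $j\le N$ and $d^{(j)}>\zeta$. Suppose that $\|U\T p_i\|\gtrsim1$ for $i\le l$ at the beginning of each step up to step $j$, and that all nonzero shifts so far exceed $a$.
\begin{enumerate}
\item[\rm(i)] If step $j$ selects $0$, then $\Gamma=\sum\log(\mu/(\mu-a))\ge g$. The sum runs over the shifts between the previous shift $0$, or the start, and this one.
\item[\rm(ii)] If $j\le k_{\min}$ and no shift has yet been applied, then step $j$ selects neither $0$ nor $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $z$ is selected, where $z=0$ in case (i). In case (ii) put $\Gamma=0$. Define
\[
\chi_i=\omega_z\,\rho_{i,z}/\|U\T p_i\| ,
\]
and define $\tilde\chi_i$ and $\tilde\rho_{i,z}$ with $\tilde\lambda_i,\tilde p_i$ in place of $\lambda_i,p_i$. By \eqref{eq:lanczos}, $\tilde\chi_i=|e_1\T w_z|/|\tilde p_i\T u_1|$. Within a step, $\tilde\chi_i$ is thus unchanged by the extension. For $z=0$, \eqref{eq:shift} shows that a shift $\mu$ multiplies it by $\mu/(\mu-\tilde\lambda_i)\le\mu/(\mu-a)$.

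At the beginning of a step, and just before its final perturbation, $\omega_z\le2M/\gamma$. By Lemma~\ref{lem:vol}(iii), passing between $\chi_i$ and $\tilde\chi_i$ at these moments costs an additive error $\lesssim NM\varepsilon$. So does the final perturbation.

Start from the last time, up to the beginning of step $j$, at which a step began with $\omega_z=1$. This is no earlier than the previous shift $z$, and $\chi_i\lesssim1$ there. From then on, line 4 of Algorithm~\ref{alg:P} does not alter $\omega_z$. Just before the shift $z$ of step $j$, we therefore have
\[
\tilde\chi_i\lesssim(1+N^2M\varepsilon)e^\Gamma\lesssim e^\Gamma .
\]
At that moment the length is at most $k_{\min}+1$. Also $\omega_z>M$, because exact shifts preserve $\omega_0$ by \eqref{eq:keep}. Hence $\tilde\rho_{i,z}\lesssim e^\Gamma/M$, and Lemma~\ref{lem:vol} gives $d_i\lesssim e^\Gamma/M+N\varepsilon\lesssim e^\Gamma/M$. Shifts only shrink $\ran(V)$, so $\zeta<d^{(j)}\le Ke^\Gamma/M$. This says that $\Gamma>g$. It proves (i), and is a contradiction in case (ii).
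\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\emph{The first steps.} As long as no shift has occurred, $u_1$ moves by at most $N\tau$, so $\|U\T p_i\|\ge\xi/2$. By Lemma~\ref{lem:space}(ii), there is no shift in the first $\min\{j,k_{\min}\}$ steps. Thus \eqref{eq:rate} is trivial for $j\le k_{\min}$. Afterwards every step ends at length at least $k_{\min}$, and every shift is applied at length at least $k_{\min}+1\ge l+3$. At the end of step $l$,
\[
\tilde y_i=\frac1{\tilde x_i\T v_1}\prod_{h\le l,\ h\ne i}\frac{\tW-\tilde\lambda_hI}{\tilde\lambda_i-\tilde\lambda_h}\,v_1,\qquad
|\tilde x_i\T v_1|=\tilde\lambda_i^{1/2}|\tilde p_i\T u_1|/\alpha_1\gtrsim1 .
\]
So $\|r_i\|\le\|y_i\|\le K_0$ there, for some $K_0\lesssim1$.

\emph{The potential.} Let $\sigma=\min\{1/a,\sum1/(\mu-a)\}$, where the sum runs over the shifts since the last shift $0$, or since the start. Put
\[
\Phi_i=\|F_\sigma(W)r_i\| .
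\]
We show by induction over shifts and final perturbations that $\Phi_i\le K_0+1$ and $\|r_i\|\le K_0+2$. While these bounds hold, \eqref{eq:dev} gives $\|Y\|\lesssim1$. The identity $c_iV\T x_i'=B\T U\T p_i-V\T E\T p_i$, together with $\|V\T x_i'\|\ge1/\|y_i\|$, then gives $\|U\T p_i\|\gtrsim1$. So Lemmas~\ref{lem:smooth} and~\ref{lem:space} apply, with implied constants determined by $K_0$ and $\Xi$.

An extension does not change $\Phi_i$, and a final perturbation changes it by $\lesssim\varepsilon$. For a nonzero shift, \eqref{eq:rich} and \eqref{eq:smooth} give
\begin{equation}\label{eq:gain}
\Phi_i^+\le\frac{\mu-a}{\mu-\lambda_i}\,\Phi_i+K_1\varepsilon,\qquad K_1\lesssim1 .
\end{equation}
Consider a shift $0$. For the shifts since the previous one, Lemma~\ref{lem:space}(i) gives $\sum a/(\mu-a)\ge\Gamma\ge g\ge1$. Hence $\sigma=1/a$ and $F_\sigma(W)=W/a$. After the shift, $\sigma=0$. Therefore \eqref{eq:rich} gives
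\begin{equation}\label{eq:loss}
\Phi_i^+\le\frac a{\lambda_i}\,\Phi_i+K_1\varepsilon .
\end{equation}
The loss is $a/\lambda_i$ instead of $1/\lambda_i$.

We compare this loss with the gain from the same preceding shifts. By the concavity of $t\mapsto\log(\mu-t)$ on $[0,a]$,
\begin{equation}\label{eq:amort}
\sum\log\frac{\mu-\lambda_i}{\mu-a}\ \ge\ \Big(1-\frac{\lambda_i}a\Big)\Gamma\ \ge\ \Big(1-\frac{\lambda_i}a\Big)g\ \ge\ \frac1\vartheta\log\frac a{\lambda_i}.
\end{equation}
The last inequality uses $\log x\le(1-1/x)(1+\log x)$ for $x=a/\lambda_i\in[1,1/\lambda_1]$. So a zero shift cancels at most a fraction $\vartheta$ of the logarithmic gain made since the previous one.

In particular, the product of the multipliers in \eqref{eq:gain} and \eqref{eq:loss} over any run of consecutive shifts is at most $a/\lambda_i\le1/\Delta$. There are at most $N$ shifts and $N$ final perturbations. Summing the errors gives
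\begin{equation}\label{eq:Phi}
\Phi_i\le K_0\prod_\mu\Big(\frac{\mu-a}{\mu-\lambda_i}\Big)^{1-\vartheta}+K_2N\varepsilon,\qquad K_2\lesssim1,
\end{equation}
where the product runs over the nonzero shifts so far. By the first assertion of Lemma~\ref{lem:smooth}, $\|r_i\|$ exceeds $\Phi_i$ by $\lesssim\varepsilon$. This closes the induction.

\emph{The bounds.} Combine \eqref{eq:Phi} with \eqref{eq:dev}. The resulting error term is at most $1/M\le\zeta/2<d^{(j)}/2$, and each factor is largest for $i=l$. This proves the first bound in \eqref{eq:rate}. Since $d^{(j)}>\zeta$, it follows that
\[
(1-\vartheta)\sum_{\mu\in\mathcal S}\log\frac{\mu-\lambda_l}{\mu-a}\le\Lambda .
\]
By \eqref{eq:amort}, the sum is at least $n_0\delta g$, which proves the second bound. Since $\mu\le1$, each term of the sum is also at least $a-\lambda_l\ge(\lambda_{l+1}-\lambda_l)/2$. Moreover $\vartheta\le1/2$, and $n_0\le|\mathcal S|$ because $\Gamma>0$. Hence
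\[
j\le k_{\max}+|\mathcal S|+n_0\le k_{\max}+8\Lambda/(\lambda_{l+1}-\lambda_l),
\]
which proves the last assertion of the theorem.

It remains to bound $n_1$. Consider one of the first $j$ extensions, applied to the basis $U$, and put $b=\alpha_{k+1}\beta_{k+2}$. With $\Theta=U\T\tH U$ we have $\|HU-U\Theta\|\le b+3\varepsilon$. For $y=U\T p_i$ this gives first $\|(\Theta-\lambda_iI)y\|\le b+3\varepsilon$, and then $\|(H-\lambda_iI)Uy\|\le2(b+3\varepsilon)$. As $\|y\|\gtrsim1$, Lemma~\ref{lem:vol}(i) for the extended state yields $\zeta\lesssim b+\varepsilon$. Thus $2/b\le K/\zeta$, and Remark~\ref{rem:freq} gives the third bound. \qed

\subsection{The number of restarts}

The step count in Theorem~\ref{thm:conv} uses only $\mu\le1$. The monitor gives a bound that reflects the cycle length $\nu=k_{\max}-k_{\min}$. Let $C_\nu$ be the Chebyshev polynomial of the first kind.

\begin{corollary}\label{cor:restarts}
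Under the assumptions of Theorem~\ref{thm:conv}, the number of full restarts in the first $j-1$ steps is at most
\begin{equation}\label{eq:restarts}
\Big(\frac{\Lambda}{(1-\vartheta)\delta g}+1\Big)\frac{\log M}{\log C_\nu(1+2\lambda_1)} .
\end{equation}
\end{corollary}

\begin{proof}
A \emph{cycle} begins at length $k_{\min}$, after step $k_{\min}$, a shift $0$ or a full restart. It ends with the next full restart and contains no shift $0$. We show that a cycle multiplies $\omega_0$ by at least $C_\nu(1+2\lambda_1)$. Since $\omega_0\ge1$ at the beginning of a cycle and $\omega_0\le M$ at its end, the result then follows from the bound on $n_0$.

For a coefficient vector $b$, put $\iota(b)=(\Pi Ub,\,w_0\T b)\in\ran(\Pi)\times\mathbb R$, and let $\mathcal H=H|_{\ran(\Pi)}\oplus0$. After an extension, the coefficient vectors $(b\T,0)\T$ and $Tb$ represent $\iota(b)$ and $\mathcal H\iota(b)$. If the shift $1$ follows, then $-Rb$ represents $(I-\mathcal H)\iota(b)$. These statements hold up to $O(\varepsilon\|b\|)$. Neither kind of step decreases $\omega_0$, by \eqref{eq:shift} and $\|R\|\le\|\tH-I\|\le1$. The final perturbation turns $w_0$ by an angle $O(\tau/\gamma)$, and the sign of $w_0$ is immaterial. So it changes $\iota(b)$ by $O(M\tau\|b\|/\gamma^2)$.

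Let $\varphi(t)=(1+\lambda_1-2t)/(1-\lambda_1)$. Starting from $b=w_0/\omega_0$, run the three-term recurrence for $C_h(\varphi(\mathcal H))\iota(b)$ on the coefficient vectors. Advance it at each step that does not select $1$. At each step that does, apply $I-\mathcal H$ to both current iterates. The last extension of the cycle reaches degree $\nu$. Theorem~\ref{thm:bound}(ii) also holds for this extended state, since Algorithm~\ref{alg:P} would allow the step to end there.

Without errors, the first components have norm at most $1$, and the final second component is $C_\nu(\varphi(0))$ times the initial $\omega_0$. While the first components have norm at most $2$, Theorem~\ref{thm:bound}(ii) gives $\|b\|\le3$, so each step commits an error $O(M\varepsilon/\gamma^3)$. The recurrence amplifies an error by at most $O(N)$ in the first component and by $O(N)C_\nu(\varphi(0))$ in the second. The map $I-\mathcal H$ is a contraction that commutes with the recurrence. The first components therefore do stay below $2$. Using $\omega_0\ge|w_0\T b|/\|b\|$ at the end, we see that $\omega_0$ has grown by a factor of at least
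\[
\big(1-\eta-O(N^2M\varepsilon/\gamma^3)\big)\,C_\nu(\varphi(0))\ge C_\nu(\varphi(0))/(1+\lambda_1^2).
\]
The exact shifts preserve $\omega_0$ by \eqref{eq:keep}. Finally, $C_\nu(x)/x$ is nondecreasing for $x\ge1$, and $\varphi(0)\ge(1+\lambda_1^2)(1+2\lambda_1)$.
\end{proof}

\begin{remark}
Consider clustered small values, with $\lambda_1/\lambda_{l+1}\to1$ and $\nu^2\lambda_1\to0$, and let $\delta\log M\ll\Lambda\ll\log M$. Then \eqref{eq:restarts} is asymptotic to $\Lambda/(2\nu^2(a-\lambda_l))$. This is the number of applications that the degree $\nu$ Chebyshev filter for $[a,1]$ needs to gain the factor $K/\zeta$ when there is no null space and no error.
\end{remark}

\begin{remark}
The results include the smallest nonzero singular triplets of a single rank deficient or rectangular matrix. Scale it so that $\|A\|^2\le1/2$, and take $L=(I-A\T A)^{1/2}$ in the analysis only. The JBD process is then the Lanczos bidiagonalization of $A$, and no least squares solve is needed.
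\end{remark}

\section{Conclusion}\label{sec:6}

In the model of Definition~\ref{def:step}, with polynomially small errors, two scalar monitors and occasional trivial shifts keep $\|\uB_k^{-1}\|\|\hB_k^{-1}\|$ within a factor $1/(1-\eta)$ of its optimal bound, for any restarting shifts. This answers the question of Fang and Jia in that model. No fixed purification period works for all pairs. Under \eqref{eq:ass} and \eqref{eq:hyp}, with exact shifts and at least two extra Ritz vectors, the monitored algorithm converges globally, and loses only a fraction $\vartheta$ of its convergence exponent.

The constants are worst-case ones, and the sufficient conditions will often demand more than double precision. We have not run numerical experiments, so a good practical value of $M$ remains to be determined. For refined shifts we have proved the uniform bound but not convergence. We also leave open whether the purified process without any restarts retains the square-root dependence of the Lanczos method on the gap.

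\begin{thebibliography}{99}
\bibitem{Ai} K. Aishima, \emph{Global convergence of the restarted Lanczos and Jacobi--Davidson methods for symmetric eigenvalue problems}, Numer. Math., 131 (2015), pp.~405--423.
\bibitem{ACR} F. Alvarruiz, C. Campos, and J. E. Roman, \emph{Thick-restarted joint Lanczos bidiagonalization for the GSVD}, J. Comput. Appl. Math., 440 (2024), 115506.
\bibitem{BR} J. Baglama and D. Richmond, \emph{Implicitly restarting the LSQR algorithm}, Electron. Trans. Numer. Anal., 42 (2014), pp.~85--105.
\bibitem{BGV} \AA. Bj\"orck, E. Grimme, and P. Van Dooren, \emph{An implicit shift bidiagonalization algorithm for ill-posed systems}, BIT, 34 (1994), pp.~510--534.
\bibitem{FJ1} K. Fang and Z. Jia, \emph{An implicitly restarted joint bidiagonalization algorithm for large GSVD computations}, arXiv:2503.04041, 2025.
\bibitem{FJ2} K. Fang and Z. Jia, \emph{The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations}, arXiv:2608.04360, 2026.
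\bibitem{Ha} W. Hackbusch, \emph{Multi-Grid Methods and Applications}, Springer, Berlin, 1985.
\bibitem{JL} Z. Jia and H. Li, \emph{The joint bidiagonalization method for large GSVD computations in finite precision}, SIAM J. Matrix Anal. Appl., 44 (2023), pp.~382--407.
\bibitem{KHE} M. E. Kilmer, P. C. Hansen, and M. I. Espa\~nol, \emph{A projection-based approach to general-form Tikhonov regularization}, SIAM J. Sci. Comput., 29 (2007), pp.~315--330.
\bibitem{Li} H. Li, \emph{The joint bidiagonalization of a matrix pair with inaccurate inner iterations}, arXiv:2303.06943, 2023.
\bibitem{Lo} G. G. Lorentz, \emph{Approximation by incomplete polynomials (problems and results)}, in Pad\'e and Rational Approximation, Academic Press, New York, 1977, pp.~289--302.
\bibitem{Me} K. Meerbergen, \emph{The Lanczos method with semi-definite inner product}, BIT, 41 (2001), pp.~1069--1078.
\bibitem{MS} K. Meerbergen and A. Spence, \emph{Implicitly restarted Arnoldi with purification for the shift-invert transformation}, Math. Comp., 66 (1997), pp.~667--689.
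\bibitem{NPEJ} B. Nour-Omid, B. N. Parlett, T. Ericsson, and P. S. Jensen, \emph{How to implement the spectral transformation}, Math. Comp., 48 (1987), pp.~663--673.
\bibitem{PS} C. C. Paige and M. A. Saunders, \emph{Towards a generalized singular value decomposition}, SIAM J. Numer. Anal., 18 (1981), pp.~398--405.
\bibitem{So} D. C. Sorensen, \emph{Implicit application of polynomial filters in a $k$-step Arnoldi method}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~357--385.
\bibitem{St02} G. W. Stewart, \emph{Backward error bounds for approximate Krylov subspaces}, Linear Algebra Appl., 340 (2002), pp.~81--86.
\bibitem{St09} G. W. Stewart, \emph{On the semidefinite B-Arnoldi method}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~1458--1468.
\bibitem{Zha} H. Zha, \emph{Computing the generalized singular values/vectors of large sparse or structured matrix pairs}, Numer. Math., 72 (1996), pp.~391--417.
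\end{thebibliography}

\end{document}
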